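\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amssymb,amsfonts,amsmath,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\def\xbf{{\bf x}}
\def\vbf{{\bf v}}
\def\Xbf{{\bf X}}
\def\Wbf{{\bf W}}
\def\Ubf{{\bf U}}

\begin{document}
\title{Decentralized Data Reduction with Quantization: A Proof Without Best Responses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sufficient statistic can take the place of the data in centralized inference, but this may fail when several sensors must each send a finite number of bits. Xu, Zhu and Chen showed that it does not fail if the parameter and the sensor observations are mutually independent given a hidden variable and each local statistic is sufficient for that variable: quantizing the statistics then yields the same optimal Bayesian risk as quantizing the raw data. Their proof computes the best response of each sensor to the rest of the system. This paper gives a simpler proof, which applies the classical randomization argument for sufficiency to the hidden variable. Each sensor regenerates its message from its statistic and one uniform random number. The joint distribution of the parameter and the messages is unchanged, so some fixed value of these numbers does at least as well as the original system. All sensors are treated at once, and neither densities nor an optimal design need exist. The centralized case, the conditionally independent case with locally sufficient statistics, and the factorization condition of the same authors follow by choosing the hidden variable.
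\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{he} sufficiency principle \cite{Fisher} allows a sample to be replaced by a statistic that carries all of its information about an unknown parameter. The likelihood ratio plays this role in a test between two hypotheses, and the sample mean does so for a constant signal in white Gaussian noise of known variance. An operational reason for the principle was given by Halmos and Savage \cite{HS} and developed by Bahadur \cite{Bahadur}: anyone who holds the statistic and a random device can imitate any procedure based on the whole sample.

In decentralized inference the sample is spread over several sensors, each of which sends a quantized message to a fusion center. Quantizers are hard to design in high dimensions, so one would like every sensor to reduce its data first. This raises the following question: \textit{when can the sensors quantize local statistics in place of their observations, with no increase in the optimal Bayesian risk?}

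Xu, Zhu and Chen \cite{XZC} observed that joint sufficiency of the statistics for the parameter is not enough. Their main result \cite[Theorem 4]{XZC} gives a positive answer for the hierarchical conditional independence (HCI) model of \cite{CCV}, in which a hidden variable makes the parameter and the observations conditionally independent. The condition is that each statistic be locally sufficient for the hidden variable. Their proof fixes all but one quantizer, expands the risk as a multiple integral, and shows by Bayes' rule that a best choice of the remaining quantizer depends only on the statistic. The same person-by-person method is used for quantizer design in \cite{VHCV}, and it is an instance of Blackwell's principle of irrelevant information \cite{Blackwell}. It is the simplest earlier route to the theorem that we know.

The objective of this paper is to prove the theorem without optimizing any quantizer. Given the hidden variable, the messages are independent of one another and of the parameter. It is therefore enough for each sensor to reproduce the conditional distribution of its own message, and local sufficiency lets it do so. This is a problem about one sensor, in which the cost, the fusion rule, the parameter and the other sensors play no part. The complete proof consists of Lemma~\ref{lem:dither} and the two displays (\ref{eq:law}) and (\ref{eq:avg}).

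The ingredients are classical. Lemma~\ref{lem:dither} is the device of \cite{HS,Bahadur} for a finite alphabet. The representation of a randomized rule as a mixture of deterministic ones goes back to Wald and Wolfowitz \cite{WW}; see Y\"uksel and Saldi \cite{YS} for teams. Also closely related is the work of Lehrer, Rosenberg and Shmaya \cite{LRS}, who compare information structures in games with common interests by garbling one into another, and that of Tavafoghi, Ouyang and Teneketzis \cite{TOT}, who show that randomized strategies based on compressed information lose no generality in finite dynamic multi-agent problems. We claim neither the theorem nor these techniques. Our contribution is the observation that, once the hidden variable is conditioned on, they replace the whole best-response analysis of \cite{XZC}.

Section~\ref{sec:cen} treats a single sensor. Section~\ref{sec:decen} proves the theorem and deduces the other optimality theorems of \cite{XZC}. Section~\ref{sec:concl} compares the two proofs.

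\section{Centralized Inference}
\label{sec:cen}
We begin with one node, which observes $\Xbf$. Throughout the paper, random variables take values in arbitrary measurable spaces, all maps are measurable, and identities between conditional probabilities hold almost surely.

\subsection{Sufficiency}
As in \cite{XZC}, a statistic $T=T(\Xbf)$ is \emph{sufficient} for a random variable $\Wbf$ with respect to $\Xbf$ if $\Wbf-T-\Xbf$ is a Markov chain, i.e., if $\Wbf$ and $\Xbf$ are independent given $T$. The output $U=\gamma(\Xbf)\in\{0,\dots,L-1\}$ of any quantizer then satisfies
\begin{equation}
\label{eq:suff}
P(U=u\mid T,\Wbf)=P(U=u\mid T)\triangleq q(u|T).
\end{equation}
The $L$ numbers $q(u|t)$ are nonnegative and sum to one for all $t$ outside a null set. On that set we redefine them to be $1/L$.

\subsection{Regenerating a Quantizer Output}
Cut $[0,1)$ into consecutive intervals of lengths $q(0|t),\dots,q(L-1|t)$, and let $Q(t,v)$ be the index of the interval that contains $v$:
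\begin{equation}
\label{eq:Q}
Q(t,v)\triangleq\min\{u:\ v<q(0|t)+\dots+q(u|t)\}.
\end{equation}
The map $Q$ is measurable. For each fixed $v$, the function $Q(\cdot,v)$ is a deterministic $L$-level quantizer of the statistic.

\begin{lemma}
\label{lem:dither}
Let $T$ be sufficient for $\Wbf$ with respect to $\Xbf$, and let $V$ be uniform on $[0,1)$ and independent of $(\Wbf,\Xbf)$. Then $Q(T,V)$ and $U$ have the same conditional distribution given $\Wbf$.
\end{lemma}
\begin{IEEEproof}
Given $(T,\Wbf)$, the variable $V$ is still uniform, and the $u$th interval has length $q(u|T)$. Hence, by (\ref{eq:suff}),
\begin{align*}
P(Q(T,V)=u\mid T,\Wbf)&=q(u|T)\\
&=P(U=u\mid T,\Wbf).
\end{align*}
Take the conditional expectation of both sides given $\Wbf$.
\end{IEEEproof}

\section{Decentralized Inference With Quantization Constraints}
\label{sec:decen}
Consider now a random parameter $\theta$ and $K$ sensors connected in parallel to a fusion center. Sensor $i$ observes $\Xbf_i$, can compute a statistic $T_i=T_i(\Xbf_i)$, and sends a message in $\{0,\dots,L_i-1\}$. The fusion center applies an estimator $h$ to the messages and incurs a cost $d[\theta,\hat\theta]$. Quantizers $\gamma=(\gamma_1,\dots,\gamma_K)$ of the observations and quantizers $\gamma'=(\gamma_1',\dots,\gamma_K')$ of the statistics have the respective Bayesian risks
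\begin{align*}
R(\gamma,h)&=E\{d[\theta,h(\gamma_1(\Xbf_1),\dots,\gamma_K(\Xbf_K))]\},\\
R'(\gamma',h)&=E\{d[\theta,h(\gamma_1'(T_1),\dots,\gamma_K'(T_K))]\}.
\end{align*}
The cost is arbitrary, provided that these expectations are defined in $(-\infty,+\infty]$, as they are for every nonnegative cost. Quantizing the statistics is called \emph{structurally optimal} if
\begin{equation}
\label{eq:opt}
\inf_{\gamma,h}R(\gamma,h)=\inf_{\gamma',h}R'(\gamma',h)
\end{equation}
and each infimum is attained whenever the other is. When an optimal design exists, this is the equality of minima considered in \cite{XZC}.

\subsection{Conditionally Dependent Observations}
The HCI model postulates a hidden variable $\Wbf$ such that $\Xbf_1,\dots,\Xbf_K$ are independent given $\Wbf$ and $\theta-\Wbf-(\Xbf_1,\dots,\Xbf_K)$ is a Markov chain. Taken together, these two requirements say that
\begin{equation}
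\label{eq:HCI}
\theta,\Xbf_1,\dots,\Xbf_K\ \text{are mutually independent given }\Wbf.
\end{equation}
The following is \cite[Theorem 4]{XZC}, stated for $K$ sensors.

\begin{theorem}
\label{thm:main}
Suppose that (\ref{eq:HCI}) holds and that each $T_i$ is sufficient for $\Wbf$ with respect to $\Xbf_i$. Then for every $\gamma$ and $h$ there are deterministic quantizers $\gamma'$, with the same numbers of levels, such that
$$R'(\gamma',h)\le R(\gamma,h).$$
In particular, quantizing $T_1,\dots,T_K$ is structurally optimal.
\end{theorem}

Each hypothesis is used for one purpose. Sufficiency matches the conditional marginals of the messages, and (\ref{eq:HCI}) says that the marginals determine the joint distribution.

\begin{IEEEproof}
Let $U_i=\gamma_i(\Xbf_i)$, and let $Q_i$ be the map (\ref{eq:Q}) for sensor $i$. Take $V_1,\dots,V_K$ uniform on $[0,1)$, independent of one another and of $(\theta,\Wbf,\Xbf_1,\dots,\Xbf_K)$, and put $U_i'=Q_i(T_i,V_i)$.

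By (\ref{eq:HCI}) and the choice of the $V_i$, the variables $\theta,(\Xbf_1,V_1),\dots,(\Xbf_K,V_K)$ are independent given $\Wbf$. Thus each of the vectors $(\theta,U_1,\dots,U_K)$ and $(\theta,U_1',\dots,U_K')$ has independent coordinates given $\Wbf$. Their conditional marginals agree by Lemma~\ref{lem:dither}, so the two vectors are equal in distribution:
\begin{equation}
\label{eq:law}
(\theta,U_1,\dots,U_K)\ \stackrel{\mathcal D}{=}\ (\theta,U_1',\dots,U_K').
\end{equation}
For $\vbf\in[0,1)^K$ write $\gamma^{\vbf}=(Q_1(\cdot,v_1),\dots,Q_K(\cdot,v_K))$. By (\ref{eq:law}) and Fubini's theorem,
\begin{equation}
\label{eq:avg}
R(\gamma,h)=\int_{[0,1)^K}R'(\gamma^{\vbf},h)\,d\vbf .
\end{equation}
A function cannot exceed its mean everywhere, so $R'(\gamma^{\vbf},h)\le R(\gamma,h)$ for some $\vbf$. Conversely, every quantizer of $T_i$ is a quantizer of $\Xbf_i$, and structural optimality follows.
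\end{IEEEproof}

The random numbers appear only in the proof; the system obtained at the end is deterministic. The next example displays the quantizers $\gamma^{\vbf}$ in the interference model of \cite[Example 2]{XZC}.

\begin{example}
Sensor $i$ observes
$$X_{ij}=\theta+Z+N_{ij},\qquad j=1,\dots,n,$$
where $n\ge2$ and the $N_{ij}$ are i.i.d.\ $\mathcal N(0,\sigma^2)$ and independent of $(\theta,Z)$. The hypotheses of Theorem~\ref{thm:main} hold with $W=\theta+Z$ and $T_i=\frac1n\sum_jX_{ij}$. Suppose that sensor $i$ sends $1$ if $X_{i1}>0$ and $0$ otherwise. The residual $X_{i1}-T_i$ is independent of $(T_i,W)$ and is $\mathcal N(0,s^2)$ with $s^2=\sigma^2(1-1/n)$. Hence $q(0|t)=\Phi(-t/s)$, where $\Phi$ is the standard normal distribution function, and
$$Q_i(t,v)=1\iff t\ge -s\,\Phi^{-1}(v).$$
Here (\ref{eq:avg}) expresses the original risk, for any cost and fusion rule, as an average of the risks of threshold tests on the sample means.
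\end{example}

\subsection{Conditionally Independent Observations}
Theorem 3 of \cite{XZC} is the case in which the parameter itself serves as the hidden variable. For $K=1$ it reduces to the centralized result \cite[Theorem 1]{XZC}.

\begin{corollary}
\label{cor:ind}
If $\Xbf_1,\dots,\Xbf_K$ are independent given $\theta$ and each $T_i$ is sufficient for $\theta$ with respect to $\Xbf_i$, then quantizing $T_1,\dots,T_K$ is structurally optimal.
\end{corollary}
\begin{IEEEproof}
Apply Theorem~\ref{thm:main} with $\Wbf=\theta$.
\end{IEEEproof}

Local sufficiency is also the hypothesis used in the proof in \cite{XZC}. Joint sufficiency cannot replace it without a further assumption, such as the positivity invoked in the proof of \cite[Proposition 1]{XZC}. Indeed, let $\Xbf_1=\Xbf_2=\theta$ be uniform on four points, with $T_1=\Xbf_1$ and $T_2$ constant. With one bit per sensor, the least error probability is $0$ for the observations and $1/2$ for the statistics.

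\subsection{The Factorization Condition}
Theorem 5 of \cite{XZC} concerns two sensors whose observations have, together with $\theta$, a joint density with respect to a product of $\sigma$-finite measures. It too amounts to a choice of $\Wbf$.

\begin{corollary}
\label{cor:fac}
If
$$p(\xbf_1,\xbf_2,\theta)=g(\xbf_1)f(T_1(\xbf_1),\xbf_2,\theta)$$
for nonnegative functions $g$ and $f$, then quantizing $T_1$ at the first sensor and $\Xbf_2$ at the second is structurally optimal.
\end{corollary}
\begin{IEEEproof}
Take $\Wbf=(\Xbf_2,\theta)$ and $T_2=\Xbf_2$. Then (\ref{eq:HCI}) holds because $\theta$ and $\Xbf_2$ are functions of $\Wbf$, and $T_2$ is trivially sufficient. With probability one the marginal density of $\Xbf_1$ is positive and finite, and then $g$ cancels from the conditional density of $\Wbf$:
$$p(\mathbf w|\xbf_1)=\frac{f(T_1(\xbf_1),\mathbf w)}{\int f(T_1(\xbf_1),\mathbf w')\,d\mathbf w'}.$$
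The right side involves $\xbf_1$ only through $T_1(\xbf_1)$. Thus $\Wbf-T_1-\Xbf_1$ is a Markov chain, and Theorem~\ref{thm:main} applies.
\end{IEEEproof}

\section{Conclusion and Discussion}
\label{sec:concl}
We have derived the structural optimality theorem of \cite{XZC} from one equality in distribution. To see what is saved, consider the best-response proof in its most economical form, with conditional expectations in place of densities. It has four steps.
\begin{enumerate}
\item Show that sufficiency of $T_i$ for $\Wbf$ implies its sufficiency for $\theta$ and the data of all the other sensors jointly.
\item With the other quantizers fixed, form the conditional cost of each message of sensor $i$, and express it through $T_i$.
\item Select a minimizing message measurably, resolving ties by a rule that depends only on $T_i$.
\item Repeat for the next sensor, using the updated quantizers.
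\end{enumerate}
Best responses cannot in general be adopted simultaneously, even at an optimum. For instance, let $\theta=1$ surely, let the cost be $0$--$1$, and let $h$ be the OR of two bits that are both always $1$. Sending $0$ is a best response for either sensor, but the risk rises from $0$ to $1$ if both switch.

None of these four steps occurs in the present proof. They are replaced by the sampling rule (\ref{eq:Q}), a product of conditional marginals, and an average. No posterior distribution or conditional cost is formed, and the rule $Q_i$ is built without reference to any other sensor.

The argument also yields more than a comparison of Bayesian risks, the criterion to which \cite{XZC} is confined, because the cost enters only after (\ref{eq:law}). Under the hypotheses of Theorem~\ref{thm:main}, sensors that keep their private random numbers reproduce every criterion determined by the joint distribution of $\theta$ and $\Ubf=(U_1,\dots,U_K)$, such as the pair of false alarm and detection probabilities. If $\theta$ takes finitely many values, then (\ref{eq:law}) and Jensen's inequality show that deterministic quantizers of the statistics suffice for maximizing any continuous convex function of the channel from $\theta$ to $\Ubf$, such as $I(\theta;\Ubf)$.

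The averaging step does not say which $\vbf$ is good, and it gives no necessary conditions on an optimal quantizer. For the design problem that remains after the data have been reduced, best responses \cite{VHCV} are still the natural tool.

\end{document}
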